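\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\begin{center}
{\Large\textbf{Worst-Case Optimal Asymptotic Variance Rates for Multi-Index and
Extrapolated Markovian Stochastic Approximation with Smooth Kernels}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note concerns multilevel Markovian stochastic approximation of a scalar parameter.
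Jasra and Zhumekenov \cite{jz} bound the asymptotic variance of the difference of two coupled
recursions. We determine how far the resulting rate can be improved, in the worst case, when any
fixed zero-sum combination of finitely many recursions and any Markovian coupling are allowed.
The kernels are assumed to have positive densities on a cube, and the model to be smooth in all
variables, including the discretization parameters. To each combination we attach a quantity
$\Omega$, computed from its levels and from the subsets of its weights that sum to zero. On fine
meshes some coupling has asymptotic variance $\mathcal{O}(\Omega)$, and there is a model in which
no coupling has smaller order. If the limiting kernel contracts a Wasserstein distance of order
$s\in(1,2]$, the rate becomes $\Omega^s$, and the exponent $s$ cannot be raised. It follows that
multi-index differences attain product rates. For a solver of integer order $\beta$ on dyadic meshes,
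Richardson extrapolation with one chain per level does not improve the worst-case exponent.
With several chains per level and any order $\beta>0$, arbitrarily large exponents can be reached
if $2^\beta$ is algebraic, and no non-trivial combination improves the exponent otherwise.
\end{abstract}

\section{Introduction}

Our interest is in computing the zero $\theta^\star$ of a function
$$
h(\theta)=\int_{\X}H(\theta,x)\pi_\theta(x)dx,\qquad \theta\in\Theta\subset\R,
$$
such as the derivative of a log marginal likelihood in a Bayesian inverse problem. Markovian
stochastic approximation (MSA), see \cite{amp}, alternates a step of a $\pi_\theta$-invariant kernel with
a small move of $\theta$. When the model contains a differential equation, it is run with a solver of mesh
$\Delta_l=2^{-l}$ and order $\beta$. Multilevel versions, e.g.~\cite{chada}, couple the recursions
at two consecutive levels, and their efficiency depends on how fast the variance of the difference decays.

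For that difference, \cite[Theorem 4.1]{jz} bounds the asymptotic variance by a multiple of
$$
\Delta_l^\beta+|\theta_l^\star-\theta_{l-1}^\star|^\zeta+\check\pi(\mathcal{D}^2)^{1/2},
$$
where $\zeta$ is a H\"older exponent and $\check\pi(\mathcal{D}^2)$ is the stationary mean square distance between
the two chains. If the latter is $\mathcal{O}(\Delta_l^{2\beta})$, as is suggested there for some examples, a smooth
model has rate $\Delta_l^\beta$. One can try to do better by changing the coupling, or by combining
more than two recursions. For independent samples that depend smoothly on the mesh, the second route is well
understood. Mixed differences have variances that multiply across directions \cite{mimc}, and increments of Richardson
extrapolates have variances of high order \cite{su}. For extrapolation in stochastic approximation with
independent noise, see \cite{fh}.

Less is known for coupled Markov chains. The article \cite{jlx} treats two iterated random maps that
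contract in mean square, and leaves the multi-index case open. A particular coupling of four jump processes is used
for second order sensitivities in \cite{wa}. The methods of \cite{fg,jklz} use importance weights, and so
are not couplings of the given kernels. The lower bounds that we know of concern specific couplings, such as an
independence sampler \cite{mc} or maximally coupled resampling \cite{bdj}.

We find the best worst-case exponent, over all Markovian couplings, for every fixed zero-sum combination of
recursions. The setting is that of smooth positive transition densities on a cube. The answer depends on which
subsets of the weights sum to zero. For example, let $\beta=1$ and consider
$$
2\theta_l^\star-3\theta_{l-1}^\star+\theta_{l-2}^\star=\mathcal{O}(\Delta_l^2).
$$
Suppose that this is estimated with three chains. For each $\epsilon>0$ there is a model, contractive in the
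2-Wasserstein sense, in which every coupling has asymptotic variance at least $c\Delta_l^{2+\epsilon}$.
If the same weights are shared among five chains, as $(1+1)-(2+1)+1$, then every such model has a coupling
with asymptotic variance $\mathcal{O}(\Delta_l^4)$.

In our coupling all of the chains occupy just two positions. Carrying a single alternative position is
reminiscent of measure-valued differentiation \cite{hv} and of the pruning step in \cite{arya}. The lower bound
uses rare strong expansions to create heavy tails, a mechanism that goes back to Kesten \cite{kesten}. An elementary
form of Tur\'an's power sum method \cite{turan} then shows that several chains cannot cancel these expansions.

Section \ref{sec:setting} describes the algorithm and the combinations that we allow. Section \ref{sec:math}
defines $\Omega$ and the asymptotic variance, and lists the assumptions. The theorem and its consequences are in
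Section \ref{sec:main}. The coupling and the example are constructed in Appendix \ref{app}.

\section{Setting}\label{sec:setting}

\subsection{Approach}

Let $\X=[0,1]^d$ and let $\Theta$ be a compact interval. The approximate models are indexed by $t\in[0,1]^D$,
with $t=0$ the exact model. The setting of \cite{jz} corresponds to $D=1$ and $t=\Delta_l^\beta$. For each
$(\theta,t)$ we have a function $H_t(\theta,\cdot)$ and a Markov kernel $K_{\theta,t}$ with invariant probability
$\pi_{\theta,t}$. The zero of $h_t(\theta)=\pi_{\theta,t}(H_t(\theta,\cdot))$ is denoted $\theta^\star(t)$.

Given $t_1,\dots,t_N$, step sizes $\gamma_n$ and a reprojection rule as in \cite{jz}, we repeat for $n\geq1$:
\begin{enumerate}
\item Draw $(X_{n,1},\dots,X_{n,N})$ from a joint law whose $i$-th marginal is
$K_{\theta_{n-1,i},t_i}(X_{n-1,i},\cdot)$.
\item Set $\theta_{n,i}=\theta_{n-1,i}+\gamma_nH_{t_i}(\theta_{n-1,i},X_{n,i})$ for each $i$.
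\end{enumerate}
The output $\sum_iw_i\theta_{n,i}$ estimates the increment $\sum_iw_i\theta^\star(t_i)$.

\subsection{Increments}\label{sec:inc}

A \emph{design} consists of a non-zero $w\in\R^N$ with $\sum_iw_i=0$, and of points
$\tau_1,\dots,\tau_N\in(0,\infty)^D$, which need not be distinct. At resolution $\delta\in(0,1)^D$ it uses
$$
t_i=(\delta_1\tau_{i1},\dots,\delta_D\tau_{iD}).
$$
The design is held fixed as $\delta\to0$, and we always take $\delta$ so small that $t_i\in[0,1]^D$.
The main examples are as follows.
\begin{itemize}
\item \emph{Dyadic designs.} Here $D=1$, $\delta=\Delta_l^\beta$ and $b=2^\beta$. A chain at level $l-j$ has
$\tau_i=b^j$. The increment of \cite{jz} has $w=(1,-1)$ and $\tau=(1,b)$.
\item \emph{The Richardson design of order $m$.} This is the dyadic design with one chain of weight $c_j$ at level
$l-j$, where $\sum_{j=0}^mc_jy^j=\prod_{j=0}^{m-1}(y-b^j)$. Up to a constant factor, its increment is the difference
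of two consecutive Richardson extrapolates.
\item \emph{The multi-index design.} Here $\delta_k=\Delta_{l_k}^{\beta_k}$ and there is one chain for each
$J\subseteq\{1,\dots,D\}$. It has weight $(-1)^{|J|}$, and $\tau_{Jk}$ is $2^{\beta_k}$ for $k\in J$ and $1$ otherwise.
\end{itemize}

\section{Mathematical Set-Up}\label{sec:math}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm and $|\cdot|_\infty$ for the supremum norm.
Let $[N]=\{1,\dots,N\}$. For $A\subseteq[N]$, $\one_A\in\R^N$ is its indicator vector, and $\one=\one_{[N]}$.
Let $T_k=\mathrm{diag}(\tau_{1k},\dots,\tau_{Nk})$. For $\alpha\in\mathbb{N}_0^D$ put
$\delta^\alpha=\prod_k\delta_k^{\alpha_k}$ and $T^\alpha=\prod_kT_k^{\alpha_k}$. Constants $c,C\in(0,\infty)$ may change
from line to line. They never depend on $\delta$ or on the coupling.

Given a design and $\delta$, define subspaces of $\R^N$ by $\V(u)=\R^N$ for $u>1$, and
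\begin{equation}\label{eq:V}
\V(u)=\mathrm{span}\left\{\one_A:\ w\cdot\one_A=0\ \text{ and }\ T_k\one_A\in\V(u/\delta_k)\text{ for all }k\in[D]\right\},
\qquad 0<u\leq1.
\end{equation}
The recursion terminates because each $\delta_k<1$. Induction on its depth shows that $\V$ is non-decreasing, and that
$\V(u')=\V(u)$ whenever $[u',u)$ contains no monomial $\delta^\alpha$. So $\V$ is a left-continuous step function,
and we may define
$$
\omega(v)=\max\{u>0:v\notin\V(u)\},\qquad\omega_A=\omega(\one_A),\qquad\Omega_\delta=\omega(\one),
$$
with $\max\emptyset=0$. Thus $v\in\V(u)$ if and only if $\omega(v)<u$, and $\Omega_\delta$ is zero or a monomial in
$\delta$. From \eqref{eq:V},
\begin{equation}\label{eq:omega}
\omega(v)\leq1,\qquad\omega(v)=1\ \text{ if }w\cdot v\neq0,\qquad\delta^\alpha\omega(T^\alpha v)\leq\omega(v).
\end{equation}
Informally, $\omega_A$ measures the damage done when the chains in $A$ separate from the rest.

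\subsection{Asymptotic Variance}

Write $K_t=K_{\theta^\star(t),t}$ and $a(t)=-h_t'(\theta^\star(t))$. Let $\widehat H_t$ be the centred solution of the
Poisson equation $\widehat H_t-K_t\widehat H_t=H_t(\theta^\star(t),\cdot)$.

A \emph{Markovian coupling} is a Markov kernel $\check K$ on $\X^N$, together with an invariant probability $\check\pi$,
such that the $i$-th marginal of $\check K(\bx,\cdot)$ is $K_{t_i}(x_i,\cdot)$. Let $\bX\sim\check\pi$ and
$\bX'\sim\check K(\bX,\cdot)$, and put $M_i=\widehat H_{t_i}(X_i')-K_{t_i}\widehat H_{t_i}(X_i)$. We study
\begin{equation}\label{eq:Sigma}
\Sigma_\delta=\sum_{i,j}\frac{w_iw_j\E[M_iM_j]}{a(t_i)+a(t_j)}
=\int_0^\infty\E\Big[\Big(\sum_iw_ie^{-a(t_i)v}M_i\Big)^2\Big]dv.
\end{equation}
This is the limiting variance of $\gamma_n^{-1/2}\sum_iw_i\{\theta_{n,i}-\theta^\star(t_i)\}$ when the central limit theorem
of \cite{fort} applies to the joint recursion, whose Jacobian is diagonal. For $w=(1,-1)$ it is the expression in
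\cite[Section 3.2]{jz}. As in that article, our results are about this expression. We do not revisit the conditions
for the central limit theorem.

\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{A1})] $K_{\theta,t}$ has a positive Lebesgue density. This density and $H_t(\theta,x)$ are $C^\infty$ in all
of their variables jointly, up to the boundary. For each $t$, the zero $\theta^\star(t)$ is unique and interior to $\Theta$,
and $a(t)>0$.
\item[(\textbf{A2})$_s$] There are $\lambda<1$ and a metric $\mathsf d$ on $\X$, with $c|x-y|\leq\mathsf d(x,y)\leq C|x-y|$,
such that for all $x,y$ some coupling $(X',Y')$ of $K_0(x,\cdot)$ and $K_0(y,\cdot)$ satisfies
$$
\E[\mathsf d(X',Y')^s]\leq\lambda^s\mathsf d(x,y)^s.
$$
\end{itemize}

\subsection{Discussion of Assumptions}\label{sec:disc}

Under (A1) the kernels satisfy a uniform Doeblin condition. Hence $I-K_{\theta,t}$ is invertible on continuous
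functions modulo constants, with an inverse that is smooth in $(\theta,t)$. It follows that $\pi_{\theta,t}$,
$\theta^\star(t)$, $a(t)$, $\widehat H_t(x)$ and the density $p_t(x,y)$ of $K_t$ are smooth. We write
$\underline p=\min p_t(x,y)>0$.

For $D=1$ and $t=\Delta_l^\beta$, (A1) gives the minorization, drift and continuity conditions of \cite{jz}, with
constant drift functions, $\zeta=1$ and the Euclidean metric. Our lower bounds therefore apply within the class
studied there. Smoothness in $t$ is the error expansion on which extrapolation and mixed differences rely.
Kernels with a rejection atom are not covered by (A1).

(A2)$_1$ follows from (A1). Indeed, a maximal coupling has $\PP(X'\neq Y')\leq\min\{1-\underline p/2,C|x-y|\}$, so one can
take $\mathsf d(x,y)=\min\{1,R|x-y|\}$ with $R$ large. (A2)$_2$ is a form of the mean square contraction assumed in \cite{jlx}.

\section{Main Result}\label{sec:main}

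\subsection{Statement}

\begin{theorem}\label{thm}
Fix a design and $s\in[1,2]$.
\begin{enumerate}
\item Assume (A1) and (A2)$_s$. Then there exist $C,\delta_0>0$ such that, whenever $|\delta|\leq\delta_0$, some uniformly
ergodic Markovian coupling has
$$
\Sigma_\delta\leq C\,\Omega_\delta^{\,s}.
$$
\item Let $r>s$, or let $r=s=1$. Then there exist $c>0$ and a model on $\X=[0,1]$ satisfying (A1) and (A2)$_s$, in which $H$ is
the $\theta$-derivative of the log of an un-normalized target, such that for every $\delta$ and every Markovian coupling
$$
\Sigma_\delta\geq c\,\Omega_\delta^{\,r}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
For 1., take the coupling of Lemma \ref{lem:coupling}. Under its invariant law, the chains in a random set $A$ are at a point
$Y$, the others are at a point $X$, and $\E[\omega_A^s|X-Y|^s]\leq C\Omega_\delta^s$. For a smooth function $F(t,x)$ we have
$$
\sum_iw_iF(t_i,X_i)=\sum_iw_iF(t_i,X)+\sum_{i\in A}w_i\{F(t_i,Y)-F(t_i,X)\}.
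$$
By Lemma \ref{lem:expand}, this has absolute value at most $C\|F\|_{C^{ND+1}}(\Omega_\delta+\omega_A|X-Y|)$. Apply this at $\bX'$ with
$F=e^{-a(t)v}\widehat H_t(x)$, and at $\bX$ with $F=e^{-a(t)v}K_t\widehat H_t(x)$. Both functions have norm at most $Ce^{-cv}$.
Then \eqref{eq:Sigma} and stationarity give
$$
\Sigma_\delta\leq C\left(\Omega_\delta^2+\E[\omega_A^2|X-Y|^2]\right)\leq C\Omega_\delta^s,
$$
because $s\leq2$ and both $\Omega_\delta$ and $\omega_A|X-Y|$ are bounded.

For 2., take the model of Appendix \ref{app:example} and any Markovian coupling. We may suppose that $\Omega_\delta>0$.
Lemma \ref{lem:link} provides numbers $\Pi(V)\in[0,1]$, indexed by the subspaces that are spanned by indicator vectors.
Put $Q(u)=u^r\Pi(\V(u))$. By that lemma, $Q(u)=0$ for $u>1$, $Q(\Omega_\delta)=\Omega_\delta^r$, and
\begin{equation}\label{eq:Q}
Q(u)\leq C\Sigma_\delta+C\sum_{k=1}^DQ(u/\delta_k),\qquad\Omega_\delta\leq u\leq1.
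\end{equation}
The set $[\Omega_\delta,1]$ splits into at most $N+1$ intervals on which $\V$ is constant. Each contains its right endpoint $u$,
where $Q$ attains its maximum over the interval. The points $u/\delta_k$ lie in intervals further to the right, or exceed $1$.
Using \eqref{eq:Q} at these endpoints, from right to left, gives $Q\leq C\Sigma_\delta$ on $[\Omega_\delta,1]$.
In particular $\Omega_\delta^r\leq C\Sigma_\delta$.
\end{proof}

The next result evaluates $\Omega_\delta$ for the designs of Section \ref{sec:inc}. It is proved in Appendix \ref{app:omega}.
We call a dyadic design \emph{non-trivial} if the total weight at some level is non-zero.

\begin{prop}\label{prop}
\begin{enumerate}
\item The multi-index design has $\Omega_\delta=\delta_1\cdots\delta_D$.
\item Let $b$ be an integer. The Richardson design of any order $m\geq1$ has $\Omega_\delta=\delta$. There is an integer $R$,
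depending only on $(b,m)$, such that $\Omega_\delta=\delta^m$ when the chain at each level $l-j$ is replaced by $R|c_j|$ chains of
weight $\mathrm{sgn}(c_j)/R$.
\item If $b$ is algebraic, then for each $m$ some non-trivial dyadic design has $\Omega_\delta\leq\delta^m$.
If $b$ is transcendental, then every non-trivial dyadic design has $\Omega_\delta=\delta$.
\end{enumerate}
\end{prop}

\subsection{Implication of Result}

Over the models that satisfy (A1) and (A2)$_s$, the best rates that Markovian couplings can guarantee are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c}
Design & Rate\\\hline
Two levels, as in \cite{jz} & $\Delta_l^{s\beta}$\\
Multi-index & $\prod_k\Delta_{l_k}^{s\beta_k}$\\
Richardson of order $m$, one chain per level ($2^\beta$ an integer) & $\Delta_l^{s\beta}$\\
Richardson of order $m$, replicated chains ($2^\beta$ an integer) & $\Delta_l^{ms\beta}$\\
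Any non-trivial dyadic design ($2^\beta$ transcendental) & $\Delta_l^{s\beta}$
\end{tabular}
\end{center}
For $s=1$, which needs (A1) alone, these orders are exact. For $s>1$ the exponent is exact, but we have not proved a lower bound
with $r=s$. The model in the lower bound depends on the design and on $(s,r)$, and a particular model may allow a faster rate.

Consider first the increment of \cite{jz}. Under (A1) the rate $\Delta_l^\beta$ is always attainable, and there is a model in which
no Markovian coupling improves it. By \eqref{eq:Sigma} and smoothness,
$\Sigma_\delta\leq C(\delta^2+\E|X_1-X_2|^2)$. In that model, therefore, $\check\pi(\mathcal D^2)\geq c\Delta_l^\beta$ for all
large $l$ and all couplings, with $\mathcal D$ the Euclidean metric. So the estimate
$\check\pi(\mathcal D^2)=\mathcal O(\Delta_l^{2\beta})$ can fail whichever coupling is used.

The five-chain example of the introduction has $w=(1,1,-2,-1,1)$ and $\tau=(1,1,2,2,4)$. The indicators of $\{1,4\}$, $\{2,4\}$,
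$\{4,5\}$ and $[5]$ span $w^\perp$, which contains $\tau$. Hence $\Omega_\delta\leq\delta^2$. If the chains on a common level
coincide, as they do under common random numbers from a common start, then we are back to three chains and their lower bound
applies. In the worst case, the improved rate requires chains with identical kernels to separate.

Finally, let one step at level $l$ cost $\Delta_l^{-\kappa}$. The allocation of \cite[Section 4.2]{jz} leads to the cost
$\mathcal O(\epsilon^{-2})$ when the variance exponent exceeds $\kappa$. Under (A1), with $2^\beta$ an integer, replicated
extrapolation meets this condition for every $\kappa$, by taking $m>\kappa/\beta$. With one chain per level it can fail for any $m$
once $\kappa\geq\beta$. This comparison concerns asymptotic variances only. Our coupling uses the limiting kernel and optimal
transport plans, and we make no claim about the cost of sampling it.

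\appendix

\section{Technical Results}\label{app}

\subsection{The Coupling}

The subspaces $\V(u)$ form a finite chain, and each is spanned by indicator vectors. Extending bases from the smallest to the
largest, we obtain a basis $\{\one_B:B\in\mathcal B\}$ of $\R^N$ that contains a basis of every $\V(u)$. We arrange that
$[N]\in\mathcal B$, by inserting $\one$ first at the stage where it appears. Write $v=\sum_Bv_B\one_B$. Then
\begin{equation}\label{eq:basis}
v_B\neq0\ \Longrightarrow\ \omega_B\leq\omega(v).
\end{equation}
There are finitely many possible bases, so $|v_B|\leq C|v|$ uniformly in $\delta$. List the sets in
$\mathcal B\setminus\{[N]\}$ as $B_1,\dots,B_{N-1}$, with $\omega_{B_1}\leq\dots\leq\omega_{B_{N-1}}$.

\begin{lem}\label{lem:expand}
Let $F$ be smooth on $[0,1]^D$, let $A\subseteq[N]$, and let $v_i=\one_A(i)F(t_i)$. Then
$$
\max_{B\in\mathcal B}\omega_B|v_B|+|w\cdot v|\leq C\|F\|_{C^{ND}}\,\omega_A.
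$$
\end{lem}

\begin{proof}
The points $t_i$ lie in a product grid with at most $N$ nodes in each direction. Interpolate $F$ on this grid by the tensor product
Newton formula. Its divided differences are bounded by $C\|F\|_{C^{ND}}$ and its nodes lie in $[0,1]$. Expanding it in monomials gives
$$
v=\sum_{\alpha\in\{0,\dots,N-1\}^D}F_\alpha\,\delta^\alpha\,T^\alpha\one_A,\qquad|F_\alpha|\leq C\|F\|_{C^{ND}}.
$$
By \eqref{eq:omega} and \eqref{eq:basis}, the coefficient $(T^\alpha\one_A)_B$ vanishes unless $\delta^\alpha\omega_B\leq\omega_A$.
This bounds the first term. For the second, $w\cdot v=\sum_Bv_B\,w\cdot\one_B$, and $w\cdot\one_B\neq0$ only if $\omega_B=1$.
\end{proof}

\begin{lem}\label{lem:transport}
Let $f,g\geq\underline p/2$ be bounded probability densities on $\X$. They have a coupling $(X',Y')$ with
$\E|X'-Y'|^2\leq C|f-g|_\infty^2$ which, with probability $\underline p/4$, puts $X'$ and $Y'$ at a common uniform point.
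\end{lem}

\begin{proof}
Use the mass $\underline p/4$ for the common point. Let $\mu,\nu$ be the remaining measures, whose densities are at least $\underline p/4$.
The comparison theorem of \cite{peyre} states that, for positive measures of equal mass,
$$
W_2(\mu,\nu)\leq2\sup\Big\{|\mu(\varphi)-\nu(\varphi)|:\ \mu(|\nabla\varphi|^2)\leq1\Big\}.
$$
By the Poincar\'e inequality on the cube, the right side is at most $C|f-g|_\infty$. Couple $\mu$ and $\nu$ optimally.
\end{proof}

\begin{lem}\label{lem:coupling}
Assume (A1) and (A2)$_s$, with $s\in[1,2]$. For $|\delta|$ small enough there is a uniformly ergodic Markovian coupling with the
following property. Under $\check\pi$, the chains in some $A\in\{B_1,\dots,B_{N-1}\}$ are at a point $Y$, all others are at a point $X$, and
$$
\E[\omega_A^s|X-Y|^s]\leq C\Omega_\delta^s.
$$
\end{lem}

\begin{proof}
Write $(x,y,A)$ for the configuration with $x_i=y$ on $A$ and $x_i=x$ off $A$. If $x\neq y$ this representation is unique, since
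$A$ and its complement cannot both belong to $\mathcal B$. If $x=y$ we take $A=B_1$.

\emph{Decomposition.} At $(x,y,A)$, expand the vector of functions $e_i=p_{t_i}(x_i,\cdot)-p_0(x_i,\cdot)$ as
$\sum_{B\in\mathcal B}e_B\one_B$. Each $e_B$ has integral zero. We have $e_i=F_1(t_i)+\one_A(i)F_2(t_i)$, where
$$
F_1(t)=(p_t-p_0)(x,\cdot),\qquad F_2(t)=(p_t-p_0)(y,\cdot)-(p_t-p_0)(x,\cdot).
$$
Uniformly in the last argument, these have $C^{ND}$ norms at most $C$ and $C|x-y|$, and they vanish at $t=0$.
Lemma \ref{lem:expand} and the bound $|v_B|\leq C|v|$ give
\begin{equation}\label{eq:e}
|e_B|_\infty\leq C|\delta|,\qquad
\omega_B|e_B|_\infty\leq C\Omega_\delta+C|x-y|\min\{\omega_A,|\delta|\omega_B\}.
\end{equation}

\emph{Construction.} Let $\rho,\eta\in(0,1)$. For $B\in\{B_1,\dots,B_{N-1}\}$ put $\rho_B=\rho$ if $B\neq A$, and
$\rho_A=1-(N-2)\rho$. Define
$$
f=p_0(x,\cdot)+\frac{e_{[N]}}{\eta},\qquad
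g_B=f+\frac1{\rho_B}\Big(\mathbb I_{\{B=A\}}\{p_0(y,\cdot)-p_0(x,\cdot)\}+\frac{e_B}{\eta}\Big).
$$
Fix $\rho$ so small that $\rho_A\geq1/2$ and $p_0(x,\cdot)+\rho_A^{-1}\{p_0(y,\cdot)-p_0(x,\cdot)\}\geq3\underline p/4$ for all $x,y$.
When $|\delta|$ is small in terms of $\eta$, \eqref{eq:e} shows that $f$ and all $g_B$ are probability densities bounded below by
$\underline p/2$. The transition is as follows.
\begin{itemize}
\item With probability $1-\eta$, move to $(X',Y',A)$, where $(X',Y')$ is a coupling of $K_0(x,\cdot)$ and $K_0(y,\cdot)$ that is
optimal for the cost $\mathsf d^s$.
\item With probability $\eta\rho_B$, move to $(X',Y',B)$, where $(X',Y')$ couples $f$ and $g_B$ as in Lemma \ref{lem:transport}.
\end{itemize}
Optimal plans for a continuous cost can be selected measurably in their marginals \cite[Corollary 5.22]{villani}, so this defines a kernel.
The new position of chain $i$ has density
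$$
(1-\eta)p_0(x_i,\cdot)+\eta\Big(f+\sum_{j:\,i\in B_j}\rho_{B_j}(g_{B_j}-f)\Big)=p_0(x_i,\cdot)+e_i=p_{t_i}(x_i,\cdot),
$$
as required. From any other configuration, move all chains to a common uniform point with probability $\underline p/2$, and otherwise
draw them independently from their residual laws. From every state, all chains move to a common uniform point with probability at least
$\eta\underline p/4$. So the kernel is uniformly ergodic, and its invariant law is carried by the absorbing set of configurations $(x,y,A)$.

\emph{Drift.} Let $\epsilon\in(0,1)$ and $|\delta|\leq\epsilon^{N+1}$. Put $U(x,y,B_j)=\epsilon^j\omega_{B_j}\mathsf d(x,y)$, and
let $U$ also denote its value at the current state, where $A=B_j$. In \eqref{eq:e} with $B=B_h$, use the first term of the minimum if
$h>j$. If $h\leq j$, use the second term and $\omega_{B_h}\leq\omega_A$. In both cases
$$
\epsilon^h\omega_{B_h}|e_{B_h}|_\infty\leq C(\Omega_\delta+\epsilon U).
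$$
Hence $\epsilon^h\omega_{B_h}|g_{B_h}-f|_\infty\leq C\{U+\eta^{-1}(\Omega_\delta+\epsilon U)\}$ for every $h$. By (A2)$_s$,
Lemma \ref{lem:transport} and $s\leq2$,
$$
\check K(U^s)\leq\left(\lambda^s+C\eta+C\eta^{1-s}\epsilon^s\right)U^s+C\eta^{1-s}\Omega_\delta^s,
$$
where $C$ does not depend on $\eta$ or $\epsilon$. Choose $\eta$ and then $\epsilon$ so that the bracket is less than $1$.
As $U$ is bounded, integration against $\check\pi$ gives $\check\pi(U^s)\leq C\Omega_\delta^s$, which proves the lemma.
\end{proof}

\subsection{The Example}\label{app:example}

\subsubsection*{Construction}

We first make some choices that depend only on the design. Let $\mathsf S=\{w\cdot\one_A:A\subseteq[N]\}$.
By avoiding finitely many hyperplanes, choose $v_1,\dots,v_{2N}\in(0,1)$ such that $W\mapsto\sum_jv_jW_j$ is injective on
$\mathsf S^{2N}$. Let $\varrho>0$ be a lower bound on the gaps between the values of this map, and between the points of $\mathsf S$.
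Take disjoint non-degenerate closed intervals $I_1,\dots,I_{2N}\subset(1/2,3/4)$. Take smooth functions $\psi_1,\dots,\psi_{2N}$,
supported in $[1/2,1]$, with
$$
\int_0^1\psi_j=0,\qquad\int_{I_{j'}}\psi_j=\mathbb I_{\{j=j'\}}.
$$

The remaining parameters are an integer $L\geq1$, a number $q\in(0,1/2]$ and a number $\epsilon_2>0$. They are fixed below, with
$\epsilon_2$ last. Let $\phi:[0,1]\to[0,1]$ be smooth and non-decreasing, with $\phi(0)=0$, $\phi=1$ on $[q,1]$ and $\phi'\leq2/q$.
Put $z(x)=\exp(2\pi\sqrt{-1}\,\phi(x))$. Let $f_1,\dots,f_{2N}$ be the real and imaginary parts of $z,z^2,\dots,z^N$. For $j\in[N]$ set
$$
g_{h,j}(t,x)=z(x)^{hL+j}\quad(h\in[N]),\qquad g_{N+k,j}(t,x)=t^{(k)}z(x)^j\quad(k\in[D]),
$$
where $t^{(k)}$ is the $k$-th coordinate of $t$. The kernel $K_t$ has density
\begin{equation}\label{eq:p}
p_t(x,y)=1+2\epsilon_1q\,\phi'(y)\sum_{h=1}^{N+D}\sum_{j=1}^N\mathrm{Re}\big\{g_{h,j}(t,x)\,z(y)^{-(hN+j)}\big\}
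+\epsilon_1\sum_{j=1}^{2N}f_j(x)\psi_j(y).
\end{equation}
Here $\epsilon_1>0$ depends only on the design. It is so small that $1/2\leq p_t\leq3/2$ for all $L$ and $q$, and
\begin{equation}\label{eq:eps1}
8\epsilon_1|w|_1\sum_j\int_0^1|\psi_j|\leq\varrho.
\end{equation}
The terms with $h\leq N$ will amplify discrepancies between the chains, those with $h>N$ will create them, and the last sum will make them
visible to $H$.

The integers $hN+j$ are distinct and positive. Also $\int\phi'z^\xi=0$ for integers $\xi\neq0$, and $z=1$ on the supports of the $\psi_j$.
So $p_t(x,\cdot)$ is a probability density, and
\begin{equation}\label{eq:moments}
K_t(x,[0,q])=q,\qquad K_t(z^{hN+j})(x)=\int_0^1z(y)^{hN+j}dy+\epsilon_1q\,g_{h,j}(t,x).
\end{equation}

Let $\chi:[0,1]\to[0,1]$ be smooth, supported in $[1/2,1]$, and equal to $\sum_jv_j\mathbb I_{I_j}$ outside a set $\mathsf E$ of
length at most $\epsilon_2$. Let $\pi_t$ be the invariant density of $K_t$, and put $\theta^\star(t)=\pi_t(\chi)$ and $\Theta=[-1,2]$. Define
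$$
\pi_{\theta,t}(x)\propto\pi_t(x)\exp\left\{\tfrac12(\theta^\star(t)-\chi(x))^2-\tfrac12(\theta-\chi(x))^2\right\},\qquad
H_t(\theta,x)=\chi(x)-\theta.
$$
Thus $H_t$ is the $\theta$-derivative of the log of the un-normalized density. Let $K_{\theta,t}$ be the conjugate of $K_t$ by the increasing
diffeomorphism of $[0,1]$ that carries $\pi_t$ to $\pi_{\theta,t}$.

\begin{lem}\label{lem:model}
The model satisfies (A1), with $K_{\theta^\star(t),t}=K_t$ and $3/4\leq a(t)\leq1$. There is a $c_0>0$, depending only on the design, such
that (A2)$_s$ holds whenever $Lq^{1/s}\leq c_0$.
\end{lem}

\begin{proof}
We have $\pi_{\theta^\star(t),t}=\pi_t$, so $h_t(\theta^\star(t))=0$. Also
$h_t'(\theta)=\mathrm{Var}_{\pi_{\theta,t}}(\chi)-1\in[-1,-3/4]$. All densities are smooth and positive, which gives (A1).

Let $\ell=|\phi(x)-\phi(y)|$. In this proof $C$ depends only on the design. By \eqref{eq:p}, $|p_0(x,\cdot)-p_0(y,\cdot)|\leq CL\ell$.
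Generate $X'$ and $Y'$ by inverting the two distribution functions at the same uniform variable. Since $p_0\geq1/2$, we have
$|X'-Y'|\leq CL\ell X'$. By \eqref{eq:moments}, with probability $q$ both points lie in $[0,q]$, and then
$|\phi(X')-\phi(Y')|\leq CL\ell$. Otherwise both lie in $[q,1]$, where $\phi$ is constant. For the metric
$\mathsf d(x,y)=|\phi(x)-\phi(y)|+q|x-y|$ we obtain
$$
\E[\mathsf d(X',Y')^s]^{1/s}\leq CL(q^{1/s}+q)\,\ell\leq2CLq^{1/s}\,\mathsf d(x,y).
$$
Take $c_0=1/(4C)$.
\end{proof}

\subsubsection*{Power sums}

For $\bx\in[0,1]^N$ and $\xi\in\mathbb Z$, let $Z_\xi(\bx)=(z(x_i)^\xi)_{i\in[N]}$. For a real matrix $P$ with $N$ columns put
$$
G(P,\bx)=\max_{j\in[N]}|PZ_j(\bx)|.
$$
The \emph{clusters} of $\bx$ are the classes of indices that share a value of $z(x_i)$. By the Vandermonde determinant,
\begin{equation}\label{eq:clusters}
G(P,\bx)=0\iff P\one_A=0\text{ for every cluster }A\text{ of }\bx.
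\end{equation}
Let $S$ be the shift on sequences. We shall use the following fact, which holds because the polynomial below has extreme coefficients of
modulus $1$, and coefficients of total modulus at most $2^N$.
\begin{itemize}
\item[(R)] If a vector sequence is annihilated by $\prod_{i=1}^N(S-z_i)$, with all $|z_i|=1$, then the norm of each term is at most $2^N$
times the largest norm among the next $N$ terms. The same holds for the preceding $N$ terms.
\end{itemize}
In particular, (R) applies to $\xi\mapsto PZ_\xi(\bx)$.

Let $\mathfrak V$ be the finite family of subspaces of $\R^N$ that are spanned by indicator vectors. For $V\in\mathfrak V$, let $P_V$ be the
orthogonal projection onto $V^\perp$.

\begin{lem}\label{lem:turan}
For each $L$ there is an $\eta_1>0$ such that, for all $V\in\mathfrak V$ and all $\bx$ with $G(P_V,\bx)\leq\eta_1$, we have $\one\in V$ and
$$
\max_{h,j\in[N]}|P_VZ_{hL+j}(\bx)|\geq\frac{L}{N2^{N+1}}\,G(P_V,\bx).
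$$
\end{lem}

\begin{proof}
By (R), $|P_V\one|=|P_VZ_0(\bx)|\leq2^NG(P_V,\bx)$. This gives the first assertion for small $\eta_1$.

Suppose that the second fails for every $\eta_1$. Then there are a fixed $V$ and configurations $\bx^n\to\bx$ that violate the inequality,
with $0<G_n:=G(P_V,\bx^n)\to0$. Write $z_i^{(n)}=z(x_i^n)$ and $z_i=z(x_i)$. By (R), along a subsequence,
$\sigma_n(\xi)=P_VZ_\xi(\bx^n)/G_n$ converges for each $\xi$. The limit $\sigma$ is annihilated by $\prod_i(S-z_i)$, and
$\max_{j\in[N]}|\sigma(j)|=1$. Hence
$$
\sigma(\xi)=\sum_AR_A(\xi)z_A^\xi,
$$
where $A$ ranges over the clusters of $\bx$, $z_A$ is the common value of $z_i$ on $A$, and $R_A$ is a vector polynomial of degree less than $|A|$.

We claim that $R_A(0)=0$. Let $E_n(y)$ be the polynomial of degree less than $N$ that is congruent to $1$ modulo
$\prod_{i\in A}(y-z_i^{(n)})$, and to $0$ modulo $\prod_{i\notin A}(y-z_i^{(n)})$. The limiting moduli are coprime. So $E_n$ exists for large $n$
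and converges to the corresponding polynomial $E$. Since $G(P_V,\bx)=0$, \eqref{eq:clusters} gives
$$
(E_n(S)\sigma_n)(0)=P_V\one_A/G_n=0.
$$
In the limit, $R_A(0)=(E(S)\sigma)(0)=0$.

It follows that $\sigma(\xi)=\xi\,\widetilde\sigma(\xi)$, where $\widetilde\sigma$ has the same form as $\sigma$. For fixed $j\in[N]$, the sequence
$h\mapsto\widetilde\sigma(hL+j)$ is annihilated by $\prod_i(S-z_i^L)$. By (R) and the assumed failure of the inequality,
$$
|\sigma(j)|\leq N2^N\max_{h\in[N]}|\widetilde\sigma(hL+j)|\leq\frac{N2^N}{L}\max_{h\in[N]}|\sigma(hL+j)|\leq\frac12.
$$
This contradicts $\max_{j\in[N]}|\sigma(j)|=1$.
\end{proof}

\subsubsection*{Bounds for an arbitrary coupling}

For a Markovian coupling and $V\in\mathfrak V$, define
$$
\Pi(V)=\PP\big(G(P_V,\bX)>\eta_1\big).
$$

\begin{lem}\label{lem:amplify}
Let $r\geq1$. There is a $c_1>0$, depending only on the design and $r$, with the following property. If $c_1qL^r\geq1$, then there is a
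$C$ such that, for every Markovian coupling and every $V\in\mathfrak V$ containing $\one$,
$$
\sum_{k=1}^D\delta_k^r\,\E[G(P_VT_k,\bX)^r]\leq C\,\Pi(V).
$$
\end{lem}

\begin{proof}
Write $G=G(P_V,\bX)$ and $G'=G(P_V,\bX')$. Since $P_V\one=0$, \eqref{eq:moments} gives
$$
\E[P_VZ_{hN+j}(\bX')\,|\,\bX]=\epsilon_1q\times
\begin{cases}P_VZ_{hL+j}(\bX),&h\in[N],\\ \delta_kP_VT_kZ_j(\bX),&h=N+k.\end{cases}
$$
By repeated use of (R), $|P_VZ_{hN+j}(\bX')|\leq CG'$, with $C$ depending only on $(N,D)$. Lemma \ref{lem:turan} therefore yields
$$
\E[G'\,|\,\bX]\geq cq\max\Big\{LG\,\mathbb I_{\{G\leq\eta_1\}},\ \max_k\delta_kG(P_VT_k,\bX)\Big\},
$$
with $c$ depending only on the design. If all $X_i'\geq q$, then $Z_j(\bX')=\one$ and $G'=0$. Thus $\PP(G'\neq0\,|\,\bX)\leq Nq$, and
H\"older's inequality gives
$$
\E[(G')^r\,|\,\bX]\geq(Nq)^{1-r}\,\E[G'\,|\,\bX]^r
\geq c_1q\Big(L^rG^r\mathbb I_{\{G\leq\eta_1\}}+\sum_k\delta_k^rG(P_VT_k,\bX)^r\Big).
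$$
Take expectations, and use $\E[(G')^r]=\E[G^r]$ and $c_1qL^r\geq1$. This leaves
$$
c_1q\sum_k\delta_k^r\,\E[G(P_VT_k,\bX)^r]\leq\E[G^r\mathbb I_{\{G>\eta_1\}}]\leq N^{r/2}\,\Pi(V),
$$
which is the assertion.
\end{proof}

We now fix $L$ and $q$, and hence $\eta_1$. If $r>s$, take $q=L^{-(r+s)/2}$ with $L$ large. Then $q\leq1/2$, $Lq^{1/s}\leq c_0$ and
$c_1qL^r\geq1$. If $r=s=1$, take $q=1/2$ and $L\geq2/c_1$, and recall from Section \ref{sec:disc} that (A2)$_1$ is automatic.
In both cases the model satisfies (A1) and (A2)$_s$, whatever the value of $\epsilon_2$, and Lemma \ref{lem:amplify} applies.

\begin{lem}\label{lem:readout}
There are constants $c,C$, not depending on $\epsilon_2$, such that for every Markovian coupling
$$
\Sigma_\delta\geq c\,\E\Big[\Big(\sum_iw_iM_i\Big)^2\Big]\qquad\text{and}\qquad
\E\Big[\Big(\sum_iw_iM_i\Big)^2\,\Big|\,\bX\Big]\geq c\,G(w^\top,\bX)^2-C\epsilon_2.
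$$
\end{lem}

\begin{proof}
Let $\sigma(v)=\sum_iw_iM_ie^{-a(t_i)v}$. For $v\in[0,1]$, the sequence $j\mapsto\sigma(jv)$ is annihilated by $\prod_i(S-e^{-a(t_i)v})$.
The coefficients of this polynomial are bounded, and its constant term has modulus at least $e^{-N}$. So
$\sigma(0)^2\leq C\sum_{j=1}^N\sigma(jv)^2$. Integrating over $v\in[0,1]$ and using \eqref{eq:Sigma} proves the first bound.

For the second, all probabilities are conditional on $\bX$. The left side is the variance of $\Lambda=\sum_iw_i\widehat H_{t_i}(X_i')$. Let
$$
W_j=\sum_iw_i\mathbb I_{I_j}(X_i')\in\mathsf S.
$$
By \eqref{eq:p} and $\sum_iw_i=0$, we have $\E[W_j]=\epsilon_1\sum_iw_if_j(X_i)$. By \eqref{eq:eps1} this has absolute value at most
$\varrho/2$, so $0$ is a nearest point of $\mathsf S$ to it. Therefore $\mathrm{Var}(W_j)\geq\E[W_j]^2$. Let $\bX''$ be an independent copy
of $\bX'$, with associated variables $\widetilde W$ and $\widetilde\Lambda$. As the $W_j$ are bounded,
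$$
\PP(W\neq\widetilde W)\geq c\max_j\mathrm{Var}(W_j)\geq c\,G(w^\top,\bX)^2.
$$

Since $\phi'=0$ on the support of $\chi$, the oscillation of $K_t\chi$ is at most $2\epsilon_1\sum_j\int|\psi_j|$. Each further application of
$K_t$ at least halves the oscillation. Now $\widehat H_t-\chi$ differs by a constant from $\sum_{n\geq1}(K_t^n\chi-\pi_t(\chi))$, so by
\eqref{eq:eps1} its oscillation is at most $\varrho/(2|w|_1)$. Suppose that $W\neq\widetilde W$ and that no coordinate of $\bX'$ or $\bX''$
lies in $\mathsf E$. Then
$$
|\Lambda-\widetilde\Lambda|\geq\Big|\sum_jv_j(W_j-\widetilde W_j)\Big|-\frac\varrho2\geq\frac\varrho2.
$$
Hence $2\,\mathrm{Var}(\Lambda)\geq(\varrho/2)^2\{\PP(W\neq\widetilde W)-3N\epsilon_2\}$, which completes the proof.
\end{proof}

\begin{lem}\label{lem:link}
One can choose $\epsilon_2$ so that the following holds for every $\delta$ and every Markovian coupling. We have $\Pi(\R^N)=0$, and
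$\Pi(V)=1$ if $\one\notin V$. For $u\in(0,1]$ with $u\geq\Omega_\delta$,
$$
\Pi(\V(u))\leq C\Sigma_\delta+C\sum_{k=1}^D\delta_k^{-r}\,\Pi(\V(u/\delta_k)).
$$
\end{lem}

\begin{proof}
The first identity is immediate, and the second follows from Lemma \ref{lem:turan}. Given $V_1,\dots,V_D\in\mathfrak V$, let $V$ be the span
of those $\one_A$ with $w\cdot\one_A=0$ and $T_k\one_A\in V_k$ for all $k$. Consider the continuous function
$$
\bx\mapsto\max\Big\{G(w^\top,\bx),\ \max_kG(P_{V_k}T_k,\bx)\Big\}.
$$
Where it vanishes, \eqref{eq:clusters} shows that the indicator of every cluster lies in $V$, so $G(P_V,\bx)=0$. The function is therefore bounded
below by some $\eta_2>0$ on the compact set $\{G(P_V,\cdot)\geq\eta_1\}$. As $\mathfrak V$ is finite, one $\eta_2$ serves for all choices of
$V_1,\dots,V_D$. It depends on neither $\delta$ nor $\epsilon_2$. By Markov's inequality,
$$
\Pi(V)\leq\PP\big(G(w^\top,\bX)\geq\eta_2\big)+\eta_2^{-r}\sum_k\E[G(P_{V_k}T_k,\bX)^r].
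$$
With the constants of Lemma \ref{lem:readout}, choose $\epsilon_2$ so that $C\epsilon_2\leq c\eta_2^2/2$. That lemma then bounds the first term by
$C\Sigma_\delta$. Now take $V_k=\V(u/\delta_k)$, so that $V=\V(u)$. Each $V_k$ contains $\one$, because $u/\delta_k>\Omega_\delta$.
Lemma \ref{lem:amplify}, applied to each $V_k$, bounds the remaining terms.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:omega}

By \eqref{eq:omega},
\begin{equation}\label{eq:lowOmega}
w\cdot T^\alpha\one\neq0\ \Longrightarrow\ \Omega_\delta\geq\delta^\alpha.
\end{equation}
For $D=1$, write $\tau=T_1\one$. Then \eqref{eq:V} gives
\begin{equation}\label{eq:one}
\Omega_\delta\leq\delta,\qquad\text{and}\qquad\Omega_\delta<\delta\iff\tau\in\V(1).
\end{equation}

\emph{The multi-index design.} The lower bound is \eqref{eq:lowOmega} with $\alpha=(1,\dots,1)$. For $I\subseteq[D]$ let $A_I=\{J:J\supseteq I\}$.
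We show, by induction on the depth of the recursion \eqref{eq:V}, that $\one_{A_I}\in\V(u)$ whenever $u>\prod_{k\notin I}\delta_k$. This is clear
for $u>1$. If $u\leq1$ then $I\neq[D]$, so $w\cdot\one_{A_I}=0$. Moreover
$$
T_k\one_{A_I}=\one_{A_I}+(2^{\beta_k}-1)\one_{A_{I\cup\{k\}}},
$$
and both vectors on the right lie in $\V(u/\delta_k)$ by induction. Taking $I=\emptyset$ proves 1.

\emph{One chain per level.} Let $b$ be an integer. The number $|c_{m-j}|$ is the $j$-th elementary symmetric function of $1,b,\dots,b^{m-1}$.
It therefore equals $b^{j(j-1)/2}$ times an integer congruent to $1$ modulo $b$. In a vanishing sum of such numbers with signs, the smallest
exponent must occur twice. The exponents $j(j-1)/2$ coincide only for $j=0$ and $j=1$. So every non-empty set of weights with sum zero contains
$c_m$ and $c_{m-1}$. Its complement also has sum zero, and is thus empty. Hence $\V(1)=\R\one$, and \eqref{eq:one} gives $\Omega_\delta=\delta$.

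\emph{Algebraic $b$.} Let $\mathsf Z_j$ be the set of products of fewer than $j$ conjugates of $b$ over $\mathbb Q$, with repetitions allowed.
Thus $\mathsf Z_0=\emptyset$ and $\mathsf Z_1=\{1\}$. Each $\mathsf Z_j$ is finite and stable under conjugation, so it is the set of roots of a
square-free rational polynomial. Let $\sum_hc_hy^h$ be a non-zero integer multiple of the polynomial for $\mathsf Z_m$, with integer coefficients.
When $b$ is an integer, take the Richardson polynomial. Place $R|c_h|$ chains of weight $\mathrm{sgn}(c_h)/R$ at level $l-h$, and let $l-h(i)$ be
the level of chain $i$. For $0\leq j\leq m$ put
$$
\mathcal W_j=\Big\{v\in\R^N:\ \sum_iw_iv_iy^{h(i)}=0\text{ for all }y\in\mathsf Z_j\Big\}.
$$
Then $\mathcal W_0=\R^N$ and $\one\in\mathcal W_m$. For $j\geq1$ we have $\mathcal W_j\subseteq w^\perp$, and
$T_1\mathcal W_j\subseteq\mathcal W_{j-1}$ because $b\mathsf Z_{j-1}\subseteq\mathsf Z_j$.

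We claim that each $\mathcal W_j$ is spanned by indicator vectors when $R$ is large and even. A vector belongs to $\mathcal W_j$ exactly when its sums
over the occupied levels lie in a certain subspace $\mathcal U_j$. This subspace is defined by divisibility by a rational polynomial, so it has an
integer basis. It does not depend on $R$, and it contains $\bar c=(|c_h|)_h$. Take $R/2$ larger than the absolute values of all entries of these bases.
For each basis vector $u$ of $\mathcal U_j$, both $R\bar c/2$ and $R\bar c/2+u$ are the level counts of subsets of $[N]$. So the indicators in
$\mathcal W_j$ have level sums that span $\mathcal U_j$. Next, let $i\neq i'$ be on the same level. Choose a set with counts $R\bar c/2$ that contains
$i$ but not $i'$, and exchange the two. This shows that $\one_{\{i\}}-\one_{\{i'\}}$ lies in the span of the indicators in $\mathcal W_j$.
These differences span the vectors whose level sums vanish, and the claim follows.

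Induction on $j$ in \eqref{eq:V} now gives $\mathcal W_j\subseteq\V(u)$ for $u>\delta^j$. Hence $\Omega_\delta\leq\delta^m$. For integer $b$ we have
$\sum_hc_hb^{mh}\neq0$, so \eqref{eq:lowOmega} gives equality. This proves 2.\ and the first half of 3.

\emph{Transcendental $b$.} Let $A_h$ be the set of chains at level $l-h$, and suppose that $\Omega_\delta<\delta$. By \eqref{eq:one},
$\sum_hb^h\one_{A_h}\in\V(1)$. The space $\V(1)$ is the common kernel of some rational linear forms. Each of them vanishes on every $\one_{A_h}$,
because the powers of $b$ are linearly independent over $\mathbb Q$. So $\one_{A_h}\in\V(1)\subseteq w^\perp$ for every $h$, and the total weight at
every level is zero. This proves the second half of 3.\qed

\end{document}
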